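\documentclass[final,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{url}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\cE}{{\mathcal E}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Z}{{\mathbb Z}}

\begin{document}

\title{Bounds on $A(17,4)$ and $A(18,4)$ from a twisted Walsh transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $A(n,d)$ be the largest size of a binary code of length $n$ and minimum distance at least $d$. Tseng, Lai, and Yu proved $A(18,4)\leq 6551$ by semidefinite programming, and recent computations with integrality constraints lowered this bound to $6543$. We twist the Walsh transform of a code by a quadratic form and study it modulo a power of two. This gives $A(17,4)\leq 3268$ and $A(18,4)\leq 6536$, with a proof that needs no computer. We also improve the upper bounds on $A(n,4)$ for $n=19,20,25,26,27$, and we lower the Best--Brouwer bound $A(n,4)\leq 2^{n-1}/(n+3)$ by $3\cdot 2^{(n-7)/2}/(n-1)$ for every $n\geq 17$ with $n\equiv 1 \pmod 8$.
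\end{abstract}

\section{Introduction}
A basic question of coding theory asks for $A(n,d)$, the largest number of binary words of length $n$ at pairwise Hamming distance at least $d$. Most upper bounds start from Delsarte's linear program for the distance distribution~\cite{Del73}. For $d=4$, Best and Brouwer~\cite{BB77} added one inequality to this program and obtained
\begin{equation}
A(n,4)\leq \frac{2^{n-1}}{n+3}\qquad\text{for } n\equiv 1 \pmod 4. \label{eq:BB}
\end{equation}
The first open case is $n=17$. Here (\ref{eq:BB}) gives $A(17,4)\leq 3276$, and shortening then gives $A(18,4)\leq 6552$. Further linear constraints were found by Best~\cite{Bes80} and by Mounits, Etzion, and Litsyn~\cite{MEL02}.

Schrijver~\cite{Sch05} strengthened Delsarte's bound by a semidefinite program (SDP) on triples of codewords, and Gijswijt, Mittelmann, and Schrijver~\cite{GMS12} extended it to quadruples. Neither work lowered the two bounds above. Tseng, Lai, and Yu~\cite{TLY23} derived finer semidefinite constraints from a split Terwilliger algebra and proved $A(18,4)\leq 6551$.

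Another approach fixes the size of the code and uses the fact that certain counts are integers. For codes of odd size it goes back to Best, Brouwer, MacWilliams, Odlyzko, and Sloane~\cite{BBMOS78}. Chen, Zhu, and Long~\cite{CZL26} and, independently, Tseng and Yu~\cite{TY26} applied it to the numbers of codewords in the cosets of a subspace. By computer, both obtained $A(17,4)\leq 3272$ and $A(18,4)\leq 6543$, which are the best earlier bounds known to us. Liu~\cite{Liu26} used more general integer convolution kernels for $d=6$. In the other direction, Milshtein~\cite{Mil26} recently showed that $A(17,4)\geq 3072$ and $A(18,4)\geq 6144$.

In this paper, we prove that
\[
A(17,4)\leq 3268 \qquad\text{and}\qquad A(18,4)\leq 6536 .
\]
The method applies to $d=4$ and lengths $n\equiv 1\pmod 8$, and other lengths are reached by shortening. Table~\ref{tab:bounds} lists the resulting bounds. For every $n\equiv 1\pmod 8$ with $n\geq 17$, we also lower (\ref{eq:BB}) by $3\cdot 2^{(n-7)/2}/(n-1)$.

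\begin{table}[ht]
\centering
\caption{Upper bounds on $A(n,4)$. The earlier values are quoted from \cite[Table I]{TY26}.}
\label{tab:bounds}
\begin{tabular}{crrrr}
\toprule
$n$ & Table \cite{Brouwer}, December 2026 & \cite{CZL26} & \cite{TY26} & This paper\\
\midrule
17 & 3276 & 3272 & 3272 & \textbf{3268}\\
18 & 6551 & 6543 & 6543 & \textbf{6536}\\
19 & 13102 & 13085 & 13081 & \textbf{13072}\\
20 & 26168 & -- & 26162 & \textbf{26144}\\
25 & 599184 & 599174 & 599173 & \textbf{599102}\\
26 & 1198368 & 1198348 & 1198346 & \textbf{1198204}\\
27 & 2396736 & 2396695 & 2396638 & \textbf{2396408}\\
\bottomrule
\end{tabular}
\end{table}

The idea is as follows. If a code of even-weight words nearly attains (\ref{eq:BB}), then the nonconstant part of its Walsh spectrum is concentrated on two weights. On these weights, a sum over $n+1$ translates acts in the same way as a scaled convolution with the bent function $\omega(X)=(-1)^{|X|/2}$. As a result, the Walsh transform of the code twisted by $\omega$ is close, modulo $2^{(n-3)/2}$, to a certain multiple of $\omega$. A rounding lemma shows that it cannot be too close.

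The use of an integer-valued convolution of the code is in the spirit of~\cite{CZL26,TY26,Liu26}, and one small case of the subspace inequality of~\cite{CZL26,TY26} enters our proof. The new ingredients are the twist by $\omega$ and the rounding lemma. The latter is proved by restriction to hyperplanes, as in the usual induction for the minimum distance of Reed--Muller codes~\cite{MS77}.

Section~\ref{sec:walsh} reviews the Walsh transform and the Best--Brouwer bound. In Section~\ref{sec:twist} we prove the rounding lemma and derive a new constraint on codes. Section~\ref{sec:bounds} combines it with known constraints and treats lengths $17$ to $20$. Larger lengths are considered in Section~\ref{sec:gener}, and Section~\ref{sec:concl} concludes.

\section{Walsh transform and the Best--Brouwer bound}\label{sec:walsh}

We regard binary words as subsets of $\{1,\dots,n\}$, so that the distance between $X$ and $Y$ is the size of their symmetric difference $X\Delta Y$. The distance distribution of a nonempty code $C$ of size $M$ is
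\[
A_i=\frac1M\,\bigl|\{(X,Y)\in C^2 : |X\Delta Y|=i\}\bigr| .
\]
Let $\cE$ be the group of subsets of even size under $\Delta$. Replacing one coordinate by a parity check turns a code of minimum distance at least $4$ into a code in $\cE$ of the same size, again of minimum distance at least $4$. Since we may also pass to subcodes, the bound $A(n,4)<M$ follows once we exclude such codes in $\cE$ of size exactly $M$. We will also use the shortening bound~\cite{MS77}
\begin{equation}
A(n+1,d)\leq 2A(n,d). \label{eq:short}
\end{equation}

From now on, $\cE$ is always taken with $n\equiv 1\pmod 8$ and $n\geq 9$. Put
\[
N=|\cE|=2^{n-1},\qquad q=2^{(n-3)/2},\qquad \ell=2^{(n-5)/4},
\]
so that $N=4q^2$ and $q=2\ell^2$.

For $S\in\cE$, let $\chi_S(X)=(-1)^{|S\cap X|}$. Because $n$ is odd, these functions are distinct on $\cE$, and so they are all the characters of $\cE$. For real functions $f,g$ on $\cE$, the Walsh transform and the convolution are
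\[
\hat f(S)=\sum_{X\in\cE}f(X)\chi_S(X),\qquad (f*g)(X)=\sum_{Y\in\cE}f(X\Delta Y)g(Y).
\]
We write $\E$ for the average of a function over its domain. Then
\begin{equation}
\widehat{f*g}=\hat f\,\hat g,\qquad \E f=\frac{\hat f(\emptyset)}{N},\qquad \E f^2=\frac1{N^2}\sum_{S}\hat f(S)^2. \label{eq:parseval}
\end{equation}
Here and below, sums over $S$ are restricted to $\cE$.

Two functions on $\cE$ will be important. The first is the indicator function $\gamma$ of the $n+1$ sets of size $0$ or $n-1$. Its transform is
\begin{equation}
\hat\gamma(S)=1+\sum_{i=1}^n(-1)^{|S\setminus\{i\}|}=n+1-2|S|. \label{eq:gamma}
\end{equation}
The second is $\omega(X)=(-1)^{|X|/2}$. From $|X\Delta Y|=|X|+|Y|-2|X\cap Y|$ we get
\begin{equation}
\omega(X\Delta Y)=\omega(X)\omega(Y)\chi_Y(X). \label{eq:quad}
\end{equation}
Moreover, $\sum_{X}\omega(X)=\operatorname{Re}(1+\sqrt{-1})^n=2^{(n-1)/2}=2q$, since $n\equiv1\pmod 8$. Summing (\ref{eq:quad}) over $X$ gives the well-known fact that $\omega$ is a self-dual bent function:
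\begin{equation}
\hat\omega(S)=2q\,\omega(S). \label{eq:bent}
\end{equation}

By (\ref{eq:gamma}), $\hat\gamma(S)\equiv 2\omega(S)\pmod 8$. We may therefore define integers $j_S$, depending only on $|S|$, by
\[
\omega(S)\hat\gamma(S)=2+8j_S .
\]
They satisfy
\begin{equation}
\hat\gamma(S)-2\omega(S)=8\,\omega(S)j_S,\qquad \hat\gamma(S)^2-4=32\,j_S(2j_S+1). \label{eq:j}
\end{equation}

The following is the argument of Best and Brouwer, with the nonconstant Fourier terms retained.

\begin{proposition}[cf.\ \cite{BB77}]\label{pro:BB}
Let $C\subset\cE$ be a code of size $M\geq1$ and minimum distance at least $4$, with indicator function $f$. Then
\begin{equation}
32\sum_{S\neq\emptyset}j_S(2j_S+1)\hat f(S)^2\leq (n-1)M\bigl(N-(n+3)M\bigr). \label{eq:slack}
\end{equation}
\end{proposition}

\begin{proof}
The function $\gamma*\gamma$ equals $n+1$ at $\emptyset$, equals $2$ on sets of size $2$ or $n-1$, and vanishes elsewhere. Hence
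\[
\sum_S\hat\gamma(S)^2\hat f(S)^2=N\sum_{X,Y\in C}(\gamma*\gamma)(X\Delta Y)=NM(n+1+2A_2+2A_{n-1}).
\]
We have $A_2=0$. Also $A_{n-1}\leq1$, because two distinct words at distance $n-1$ from the same word are at distance $2$ from each other. Since $\sum_S\hat f(S)^2=NM$, we obtain
\[
\sum_S\bigl(\hat\gamma(S)^2-4\bigr)\hat f(S)^2\leq (n-1)NM.
\]
The term $S=\emptyset$ equals $(n-1)(n+3)M^2$, and (\ref{eq:j}) completes the proof.
\end{proof}

Since $j(2j+1)\geq0$ for every integer $j$, inequality (\ref{eq:slack}) implies (\ref{eq:BB}) for our lengths.

\section{Twisted Walsh transform modulo a power of two}\label{sec:twist}

In this section, we first consider an arbitrary finite-dimensional vector space $V$ over $\mathbb F_2$. A real function $z$ on $V$ has an expansion $z=\sum_\chi\mu(\chi)\chi$ in the characters of $V$, with $\mu(\chi)=\E[z\chi]$ and $\E z^2=\sum_\chi\mu(\chi)^2$.

\begin{definition}
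The function $z$ is a \emph{virtual character} if all its coefficients $\mu(\chi)$ are integers. We denote by $\cR_q(V)$ the set of functions $v+qu$, where $v$ is a virtual character and $u:V\to\Z$ is arbitrary.
\end{definition}

The set $\cR_q(V)$ is an additive group of integer-valued functions. It is invariant under translations, and restriction to a subspace $H$ maps it into $\cR_q(H)$. If $|V|\leq q$, then $|V|$ divides $q$, so that $\E[qu\chi]$ is always an integer. Thus
\begin{equation}
\text{if } |V|\leq q,\text{ then every element of }\cR_q(V)\text{ is a virtual character.} \label{eq:base}
\end{equation}
Our rounding lemma extends this to all dimensions for functions that are small enough.

\begin{lemma}\label{lem:round}
Let $z\in\cR_q(V)$. If $|z(x)|\leq q/2$ for all $x\in V$ and $\E z^2<q/2$, then $z$ is a virtual character.
\end{lemma}

\begin{proof}
We use induction on $\dim V$. By (\ref{eq:base}) we may assume that $|V|\geq 2q$. Write $z=\sum_\chi\mu(\chi)\chi$.

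Let $\psi$ be a nontrivial character with kernel $H$. On at least one of the two cosets of $H$, say $a+H$, the average of $z^2$ is less than $q/2$. By induction, $x\mapsto z(a+x)$ is a virtual character of $H$. Therefore, for every character $\chi$ of $V$, the average of $z\chi$ over $a+H$ is an integer. This average equals
\[
\E\bigl[z\chi\,(1+\psi(a)\psi)\bigr]=\mu(\chi)+\psi(a)\mu(\chi\psi).
\]
Put $\eta(\psi)=-\psi(a)$, and put $\eta(1)=1$ for the trivial character. We have found signs $\eta(\psi)$ such that
\begin{equation}
\mu(\chi\psi)\equiv\eta(\psi)\mu(\chi)\pmod 1\qquad\text{for all }\chi,\psi. \label{eq:signs}
\end{equation}
In particular, all the coefficients $\mu(\chi)$ are at the same distance $\theta\in[0,1/2]$ from $\Z$. We must show that $\theta=0$.

If $\theta=1/2$, then $\E z^2\geq|V|/4\geq q/2$, contrary to the hypothesis.

Suppose that $0<\theta<1/2$. By (\ref{eq:signs}),
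\[
\eta(\psi\psi')\mu(1)\equiv\mu(\psi\psi')\equiv\eta(\psi)\eta(\psi')\mu(1)\pmod 1 .
\]
As $2\mu(1)\notin\Z$, the map $\eta$ is multiplicative. Hence there is $x_0\in V$ with $\eta(\psi)=\psi(x_0)$ for all $\psi$. The coefficients of $x\mapsto z(x+x_0)$ are $\eta(\chi)\mu(\chi)\equiv\mu(1)\pmod 1$. Translation and change of sign preserve the hypotheses, so we may assume that
\[
\mu(\chi)\equiv\theta\pmod1\qquad\text{for all }\chi .
\]

Now $z-\sum_\chi(\mu(\chi)-\theta)\chi=\theta\sum_\chi\chi$ belongs to $\cR_q(V)$. This function equals $\theta|V|$ at $0$ and vanishes elsewhere. By (\ref{eq:base}), its average over a subspace of size $q$ is an integer. That average is $\theta|V|/q>0$, and so
\[
\theta|V|\geq q .
\]
Finally, $(\mu(\chi)-\theta)(\mu(\chi)-\theta+1)\geq0$, being a product of consecutive integers. We sum over $\chi$ and use $\sum_\chi\mu(\chi)=z(0)\leq q/2$ to get
\[
\E z^2\geq |V|\theta(1-\theta)-(1-2\theta)z(0)\geq q(1-\theta)-(1-2\theta)\frac q2=\frac q2 .
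\]
This is again a contradiction.
\end{proof}

We now return to $V=\cE$.

\begin{corollary}\label{cor:mean}
Let $g:\cE\to\Z$ satisfy $\omega g\in\cR_q(\cE)$ and $\E g^2<q/2$. Then $|\E g|<3/4$.
\end{corollary}

\begin{proof}
Write $\omega g=z+qu$, where $z$ and $u$ are integer-valued and $z(X)$ is a residue of least absolute value modulo $q$. Then $z\in\cR_q(\cE)$, $|z|\leq q/2$, and $|z|\leq|g|$. In particular, $m=\E z^2$ is less than $q/2$. By Lemma~\ref{lem:round}, $z=\sum_S\mu_S\chi_S$ with integers $\mu_S$. Thus
\[
\sum_S|\mu_S|\leq\sum_S\mu_S^2=m,
\]
and $|z|\leq m$ everywhere. By (\ref{eq:bent}), $|\E[\omega\chi_S]|=2q/N=1/(2q)$ for each $S$, so
\[
|\E[\omega z]|\leq\frac m{2q}<\frac14 .
\]
Since $u$ is integer-valued, we also have $g^2-z^2=q^2u^2+2quz\geq q|u|(q-2m)$ at every point. Averaging gives
\[
q\,\E|u|\leq\frac{\E g^2-m}{q-2m}<\frac12 .
\]
The claim follows from $g=\omega z+q\omega u$.
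\end{proof}

The next lemma allows us to shift $g$ by multiples of $\ell$.

\begin{lemma}\label{lem:omega}
The function $\ell\omega$ belongs to $\cR_q(\cE)$.
\end{lemma}

\begin{proof}
Let $x_i(X)=1$ if $i\in X$, and $x_i(X)=0$ otherwise. Since $(-1)^{x_i}$ is a character of $\cE$, the function $2x_i=1-(-1)^{x_i}$ is a virtual character. Hence so is $2^{|T|}\prod_{i\in T}x_i$ for every $T\subset\{1,\dots,n\}$.

For $X\in\cE$ we have $\binom{|X|}2\equiv|X|/2\pmod 2$, and therefore
\[
\omega=\prod_{i<k}(1-2x_ix_k).
\]
Expanding the product and using $x_i^2=x_i$, we write $\ell\omega$ as a sum of terms $\pm2^r\ell\prod_{i\in T}x_i$ with $|T|\leq2r$. If $2^r\leq\ell$, then $2^{|T|}$ divides $2^r\ell$, and the term is a virtual character. If $2^r\geq2\ell$, then the term is divisible by $2\ell^2=q$.
\end{proof}

\begin{remark}\label{rem:sharp}
The function $\ell\omega$ has mean square exactly $q/2$, and its coefficients $\pm1/(4\ell)$ are not integers. So the strict bound $q/2$ on the mean square cannot be relaxed in Lemma~\ref{lem:round}. The constant function $g=\ell$ shows the same for Corollary~\ref{cor:mean}.
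\end{remark}

We can now state the new constraint. It makes no assumption on the minimum distance.

\begin{proposition}\label{pro:twist}
Let $C\subset\cE$ have size $M$ and indicator function $f$. Let $c$ be an integer multiple of $\ell$, and put
\begin{equation}
\rho=\left|\frac{(n-1)M}{4q}-c\right| . \label{eq:rho}
\end{equation}
If $\rho\geq3/4$, then
\begin{equation}
\rho^2+\frac{16}N\sum_{S\neq\emptyset}j_S^2\,\hat f(S)^2\geq\frac q2 . \label{eq:twist}
\end{equation}
\end{proposition}

\begin{proof}
Consider the integer-valued function
\[
g=q\,(\gamma*f)-\omega*f-c .
\]
By (\ref{eq:quad}),
\[
\omega\cdot(\omega*f)=\sum_{Y\in C}\omega(Y)\chi_Y=\widehat{\omega f}.
\]
This is the twisted Walsh transform of $C$, and it is a virtual character. Together with Lemma~\ref{lem:omega}, this shows that $\omega g\in\cR_q(\cE)$.

By (\ref{eq:gamma}) and (\ref{eq:bent}),
\[
\E g=\frac{q(n+1)M-2qM}N-c=\frac{(n-1)M}{4q}-c .
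\]
Thus $|\E g|=\rho\geq3/4$, and Corollary~\ref{cor:mean} forces $\E g^2\geq q/2$. For $S\neq\emptyset$, equations (\ref{eq:bent}) and (\ref{eq:j}) give
\[
\hat g(S)=q\bigl(\hat\gamma(S)-2\omega(S)\bigr)\hat f(S)=8q\,\omega(S)j_S\hat f(S).
\]
By (\ref{eq:parseval}) and $64q^2=16N$, the left-hand side of (\ref{eq:twist}) equals $\E g^2$.
\end{proof}

\section{Upper bounds}\label{sec:bounds}

\subsection{Linear constraints}
For even $k$ we have $\sum_{|S|=k}\hat f(S)^2=M\sum_iA_iK_k^n(i)$, where $K_k^n$ is the binary Krawtchouk polynomial. So for fixed $M$, both (\ref{eq:slack}) and (\ref{eq:twist}) are linear constraints on the distance distribution. They combine as follows.

\begin{corollary}\label{cor:main}
Let $C\subset\cE$ be a code of size $M\geq1$ and minimum distance at least $4$, with indicator function $f$. Let $c$ be an integer multiple of $\ell$ for which the number $\rho$ in (\ref{eq:rho}) is at least $3/4$. Then
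\begin{equation}
\frac q2\leq\rho^2+\frac{(n-1)M\bigl(N-(n+3)M\bigr)}{2N}-\frac{16}N\sum_{S\neq\emptyset}j_S(j_S+1)\hat f(S)^2 , \label{eq:main}
\end{equation}
and every term of the last sum is nonnegative.
\end{corollary}

\begin{proof}
Substitute $j_S^2=j_S(2j_S+1)-j_S(j_S+1)$ into (\ref{eq:twist}) and apply (\ref{eq:slack}). The last assertion holds because $j_S$ is an integer.
\end{proof}

To bound the last sum from below, we use a special case of the subspace inequality of~\cite{CZL26} and \cite[Theorem 7]{TY26}. We include its short proof.

\begin{lemma}[\cite{CZL26,TY26}]\label{lem:fano}
Let $C\subset\cE$ have size $M=8a+r$, where $a$ and $r$ are integers with $0\leq r<8$, and let $f$ be its indicator function. Then
\[
\sum_{|S|=4}\hat f(S)^2\geq\binom n4\frac{r(8-r)}7 .
\]
\end{lemma}

\begin{proof}
Let $W\subset\cE$ be a copy of the $[7,3,4]$ simplex code, so that its seven nonempty elements have size $4$. The values of the characters $\chi_S$, $S\in W$, divide $\cE$ into eight cosets. Let $m_1,\dots,m_8$ be the numbers of codewords in them. Summing $(m_i-a)(m_i-a-1)\geq0$ over $i$ gives $8\sum_im_i^2\geq M^2+r(8-r)$. By Parseval's identity on the quotient, $8\sum_im_i^2=\sum_{S\in W}\hat f(S)^2$. Hence
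\[
\sum_{S\in W\setminus\{\emptyset\}}\hat f(S)^2\geq r(8-r).
\]
Now average over the images of $W$ under all permutations of the coordinates.
\end{proof}

\subsection{Lengths $17$ to $20$}

\begin{theorem}\label{thm:main}
$A(17,4)\leq3268$ and $A(18,4)\leq6536$.
\end{theorem}

\begin{proof}
Let $n=17$, so that $N=65536$, $q=128$, and $\ell=8$. Suppose that $C\subset\cE$ has minimum distance at least $4$ and size $M=3269$. We apply Corollary~\ref{cor:main} with $c=104$. Then
\[
\rho=104-\frac{3269}{32}=\frac{59}{32}\geq\frac34,\qquad \rho^2=\frac{6962}{2048}.
\]
Since $N-20M=156$, the second term on the right of (\ref{eq:main}) is
\[
\frac{16\cdot3269\cdot156}{2\cdot65536}=\frac{127491}{2048}.
\]
If $|S|=4$, then $\hat\gamma(S)=10$ and $\omega(S)=1$, so $j_S=1$. As $M\equiv5\pmod8$, Lemma~\ref{lem:fano} gives $\sum_{|S|=4}\hat f(S)^2\geq2380\cdot15/7=5100$. Therefore
\[
\frac{16}N\sum_{S\neq\emptyset}j_S(j_S+1)\hat f(S)^2\geq\frac{16\cdot2\cdot5100}{65536}=\frac{5100}{2048}.
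\]
Inequality (\ref{eq:main}) now yields
\[
64\leq\frac{6962+127491-5100}{2048}=\frac{129353}{2048},
\]
which is false because $64\cdot2048=131072$. Hence $A(17,4)\leq3268$, and (\ref{eq:short}) gives $A(18,4)\leq6536$.
\end{proof}

Two more applications of (\ref{eq:short}) give the following.

\begin{corollary}
$A(19,4)\leq13072$ and $A(20,4)\leq26144$.
\end{corollary}

\begin{remark}
For $n=9$, $M=21$, and $c=6$, we have $\rho=3/4$, and (\ref{eq:main}) would give $4\leq9/16+21/16$. So the method also recovers the bound $A(9,4)\leq20$, which is known to be exact~\cite{BBMOS78}.
\end{remark}

\section{Generalization}\label{sec:gener}

In this section, we apply Corollary~\ref{cor:main} to larger lengths. For a code as in that corollary, put
\[
\delta=\frac N{n+3}-M .
\]
Proposition~\ref{pro:BB} shows that $\delta\geq0$, that is, $(n+3)M\leq N$. Dropping the last sum in (\ref{eq:main}), we obtain
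\begin{equation}
\frac q2\leq\rho^2+\frac{(n-1)\delta}2\qquad\text{whenever }\rho\geq\frac34 . \label{eq:simple}
\end{equation}

\subsection{Lengths $n\equiv1\pmod 8$}
The condition on $\rho$ holds near the Best--Brouwer bound because $(n+3)/4$ is odd.

\begin{theorem}\label{thm:general}
If $n\equiv1\pmod8$ and $n\geq17$, then
\[
A(n,4)\leq\frac{2^{n-1}}{n+3}-\frac{3\cdot2^{(n-7)/2}}{n-1}.
\]
\end{theorem}

\begin{proof}
Write $n=8t+1$ with $t\geq2$, so that $\ell=2^{2t-1}$. Take a code in $\cE$ of minimum distance at least $4$ and size $M=A(n,4)$. The claim is that $(n-1)\delta\geq3q/4$, so suppose that $(n-1)\delta<3q/4$. From $N=4q^2$ and $q=2\ell^2$ we get
\[
\frac{(n-1)M}{4q}=\ell\cdot\frac{4t\ell}{2t+1}-\frac{(n-1)\delta}{4q}.
\]
The integer $4t\ell$ is coprime to $2t+1$. Hence the first term on the right is at distance at least $\ell/(2t+1)\geq8/5$ from $\ell\Z$. The subtracted term lies in $[0,3/16)$.

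Let $c$ be a multiple of $\ell$ nearest to $(n-1)M/(4q)$. Then $\rho>8/5-3/16>3/4$ and $\rho^2\leq\ell^2/4=q/8$. So (\ref{eq:simple}) gives $q/2<q/8+3q/8$, a contradiction.
\end{proof}

Theorem~\ref{thm:general} improves (\ref{eq:BB}) at all these lengths. We do not claim that it is the best available bound at each of them.

\subsection{Lengths $25$ to $27$}
For a given length, the actual value of $\rho$ can be used in place of the estimate $\rho\leq\ell/2$.

\begin{theorem}
$A(25,4)\leq599102$, $A(26,4)\leq1198204$, and $A(27,4)\leq2396408$.
\end{theorem}

\begin{proof}
Let $n=25$, so that $N=16777216$, $q=2048$, and $\ell=32$. Suppose that a code in $\cE$ has minimum distance at least $4$ and size $M=599103$. Then $N-28M=2332$, so
\[
\frac{(n-1)\delta}2=\frac{12\cdot2332}{28}<1000 .
\]
For $c=55\cdot32=1760$ we have $\rho=1760-3M/1024=4931/1024$. Thus $3/4<\rho<4.82$ and $\rho^2<24$. Now (\ref{eq:simple}) gives $1024<24+1000$, a contradiction. This proves the first bound, and the others follow from (\ref{eq:short}).
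\end{proof}

\section{Conclusion}\label{sec:concl}
For lengths $n\equiv1\pmod8$, we have obtained a new constraint on binary codes by reducing a twisted Walsh transform modulo $2^{(n-3)/2}$. Together with the codes of~\cite{Mil26}, it gives
\[
3072\leq A(17,4)\leq3268\qquad\text{and}\qquad6144\leq A(18,4)\leq6536 .
\]
The exact values remain open.

At a fixed code size, (\ref{eq:twist}) is linear in the distance distribution, so it can be added to the linear programs of~\cite{CZL26,TY26} and to the split SDP of~\cite{TLY23}. We have not carried out these computations. By Remark~\ref{rem:sharp}, the threshold in the rounding lemma is sharp. A description of the elements of $\cR_q(\cE)$ whose mean square is slightly above $q/2$ might therefore be the next step towards smaller bounds.

\begin{thebibliography}{BBM{\etalchar{+}}78}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[BB77]{BB77}
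M.~R. Best and A.~E. Brouwer, ``The triply shortened binary Hamming code is optimal,'' \emph{Discrete Math.}, vol.~17, pp.~235--245, 1977.

\bibitem[BBMOS78]{BBMOS78}
M.~R. Best, A.~E. Brouwer, F.~J. MacWilliams, A.~M. Odlyzko, and N.~J.~A. Sloane, ``Bounds for binary codes of length less than 25,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, pp.~81--93, 1978.

\bibitem[Bes80]{Bes80}
M.~R. Best, ``Binary codes with a minimum distance of four,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, pp.~738--742, 1980.

\bibitem[Bro]{Brouwer}
A.~E. Brouwer, ``Table of general binary codes,'' \url{https://aeb.win.tue.nl/codes/binary-1.html}.

\bibitem[CZL26]{CZL26}
Z.~Chen, L.~Zhu, and F.~Long, ``A cutting-plane method for exact-size code bounds, with fifteen new upper bounds for binary codes,'' preprint, 2026, doi:10.5281/zenodo.23599648. Cited as reported in~\cite{TY26}.

\bibitem[Del73]{Del73}
P.~Delsarte, ``An algebraic approach to the association schemes of coding theory,'' \emph{Philips Res. Rep. Suppl.}, vol.~10, 1973.

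\bibitem[GMS12]{GMS12}
D.~C. Gijswijt, H.~D. Mittelmann, and A.~Schrijver, ``Semidefinite code bounds based on quadruple distances,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, pp.~2697--2705, 2012.

\bibitem[Liu26]{Liu26}
X.~Liu, ``Integer convolution kernels and strict improvements of the Delsarte linear programming bound for binary codes,'' arXiv:2612.34344, 2026.

\bibitem[MEL02]{MEL02}
B.~Mounits, T.~Etzion, and S.~Litsyn, ``Improved upper bounds on sizes of codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, pp.~880--886, 2002.

\bibitem[Mil26]{Mil26}
M.~Milshtein, ``Four new single-error-correcting binary codes,'' arXiv:2610.23626, 2026.

\bibitem[MS77]{MS77}
F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. Amsterdam: North-Holland, 1977.

\bibitem[Sch05]{Sch05}
A.~Schrijver, ``New code upper bounds from the Terwilliger algebra and semidefinite programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~2859--2866, 2005.

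\bibitem[TLY23]{TLY23}
P.-C. Tseng, C.-Y. Lai, and W.-H. Yu, ``Semidefinite programming bounds for binary codes from a split Terwilliger algebra,'' \emph{Des. Codes Cryptogr.}, vol.~91, pp.~3241--3262, 2023, arXiv:2203.06568.

\bibitem[TY26]{TY26}
P.-C. Tseng and W.-H. Yu, ``Integer projections and capacity: new upper bounds for binary codes,'' arXiv:2612.18146, 2026.

\end{thebibliography}

\end{document}
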